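# Discrete sparse vector as a majority vote

Claude

*Autonomous unpublished manuscript*

*A short proof of privacy for the exactly implementable mechanism*

## Abstract

The sparse vector technique answers a long stream of threshold queries while charging privacy loss only for the positive answers. Ilvento gave a discrete version that can be run exactly in finite precision, and proved that it is purely differentially private. That mechanism clamps its noisy threshold to an interval centered on private data, and the existing proofs must compare the clamped thresholds of two adjacent databases.

In this work, we show that no such comparison is needed. A clamp is a median of three numbers, so each answer is the majority of three votes. One vote is the ordinary sparse vector test, and the other two never look at the data. The classical shift of the noise moves all three votes in the right direction. This proves the theorem in a few lines, with the same privacy bound.

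## 1 Introduction

A differentially private mechanism should keep its guarantee when it runs on a finite computer. For the sparse vector technique [3, 4] this takes care, because the usual proofs raise the noisy threshold, and a bounded threshold cannot always be raised. Ilvento [7] resolved this with the Discrete Sparse Vector mechanism, which clamps the threshold to a window around each query value. The main theorem of that paper [7, Theorem 3.3] says that the clamping costs no privacy.

We know of two proofs of this theorem, both in [7]. The first follows the calculation of Lyu, Su and Li [9]. The second treats a variant that also releases gaps, using the alignment template of Ding, Wang, Zhang and Kifer [2]. Both rest on a lemma comparing the clamps on adjacent databases, which is proved by a case analysis.

In this work, we remove the clamp before a second database is ever considered. We contribute:

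1. An exact description of each answer as a majority of three linear tests, none of which involves a clamp.
2. A self-contained proof of the theorem from this description, using one translation of the noise and the triangle inequality. It covers every clamping width and budget split, as well as adaptive and infinite query streams.

The translation is the classical one for unclamped sparse vector, and is credited in Section 2. The new step is the majority description, which lets that translation apply unchanged.

## 2 Preliminaries

### Differential privacy

We measure privacy loss in base 2, following [6].

**Definition 2.1.** A mechanism $\mathcal M$ is **$\eta|_2$-DP** if $\Pr[\mathcal M(D)\in O]\le 2^{\eta}\Pr[\mathcal M(D')\in O]$ for all adjacent databases $D,D'$ and all events $O$.

A query $q$ has sensitivity at most $\Delta$ if $|q(D)-q(D')|\le\Delta$ for all adjacent $D,D'$. Fix a granularity $\gamma>0$. For $\lambda>0$, the discrete Laplace distribution $\mathsf{DL}(\lambda)$ gives each $x\in\gamma\mathbb Z$ probability proportional to $2^{-\lambda|x|}$. We write $\operatorname{med}$ for the median of three numbers, so that clamping $x$ to $[L,U]$ gives $\operatorname{med}(L,x,U)$.

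The mechanism calls two finite samplers from [7]. For $L\le U$ and $\tau$ in $\gamma\mathbb Z$, and a fresh $\xi\sim\mathsf{DL}(\lambda)$, they are specified as follows.

- $\mathsf{ClampedDiscLap}(\lambda,L,U)$ is distributed as $\operatorname{med}(L,\xi,U)$.
- $\mathsf{LazyThreshold}(\lambda,\tau)$ returns $\top$ with probability $\Pr[\xi\ge\tau]$, and $\bot$ otherwise.

For completeness, Appendix A checks that their implementations meet these specifications.

### Sparse Vector and Randomness Alignment

Ordinary sparse vector draws a threshold $\rho$ and query noises $\nu_i$, and answers $\top$ when $q_i(D)+\nu_i\ge\rho$. The shortest privacy proof we know for it fixes an output, adds $\Delta$ to $\rho$, and adds $2\Delta$ to each $\nu_i$ whose answer is $\top$. This argument underlies the proofs of Dwork and Roth [4] and of Lyu, Su and Li [9]. Barthe et al. [1] present it as a coupling. We use it in the form given by Zhang and Kifer [10, Section 2.3], as a map on noise vectors. Liu et al. [8] extend the analysis to other additive noise distributions. None of these results, as stated, covers a threshold that is clamped using the data.

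## 3 Discrete Sparse Vector

Algorithm 1 restates [7, Algorithm 2]. That paper sets $\eta_1=\eta_2=\eta/2$, and we allow any split.

---

**Algorithm 1** Discrete Sparse Vector [7]

***Inputs:*** *a database $D$; queries $q_1,q_2,\dots$ of sensitivity at most $\Delta>0$ with values in $[Q_{min},Q_{max}]$; an integer $c\ge1$; budgets $\eta_1,\eta_2>0$; a width $w\ge0$. The query values and $\Delta,w,Q_{min},Q_{max}$ lie in $\gamma\mathbb Z$.*

***Outputs:*** *answers $a_1,a_2,\dots\in\{\bot,\top\}$.*

1. $\hat\rho\leftarrow\mathsf{ClampedDiscLap}\big(\frac{\eta_1}{\Delta},\,Q_{min}-w,\,Q_{max}+w\big)$
2. **for** each query $q_i$ **do**
3. $\qquad\hat\rho_i\leftarrow\operatorname{med}\big(q_i(D)-w,\ \hat\rho,\ q_i(D)+w\big)$
4. $\qquad$**output** $a_i\leftarrow\mathsf{LazyThreshold}\big(\frac{\eta_2}{2c\Delta},\ \hat\rho_i-q_i(D)\big)$
5. $\qquad$**if** $c$ answers so far are $\top$ **then halt**

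---

**The query stream.** The stream may be infinite. Each query, and the decision to end the stream, may be a function of the earlier answers. A randomized analyst is covered by conditioning on the analyst's coins.

**The noise.** As in [7], we analyze the samplers through the unbounded variables that they simulate. Let $\rho\sim\mathsf{DL}(\frac{\eta_1}{\Delta})$ and $\nu_1,\nu_2,\ldots\sim\mathsf{DL}(\frac{\eta_2}{2c\Delta})$ be independent. By the specifications, we may take $\hat\rho$ to be $\rho$ clamped to $[Q_{min}-w,Q_{max}+w]$, and take $a_i=\top$ exactly when $q_i(D)+\nu_i\ge\hat\rho_i$.

### Proof of Privacy

We begin by rewriting a single answer on a single database.

**Lemma 3.1 (Majority rule).** *The answer $a_i$ is $\top$ if and only if at least two of the following three scores are nonnegative:*

$$\nu_i+w,\qquad q_i(D)+\nu_i-\rho,\qquad \nu_i-w. \tag{1}$$

*Proof.* Clamping to an interval and then to a subinterval is the same as clamping to the subinterval, so $\hat\rho_i=\operatorname{med}(q_i(D)-w,\ \rho,\ q_i(D)+w)$. The number $q_i(D)+\nu_i$ reaches this median if and only if it reaches at least two of the three arguments. □

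The main theorem now follows.

**Theorem 3.2** ([7, Theorem 3.3])**.** *Algorithm 1 is $(\eta_1+\eta_2)|_2$-DP.*

*Proof.* Call the algorithm $\mathcal A$. Fix adjacent $D,D'$ and a possible finite output $a=(a_1,\dots,a_n)$, which also fixes $q_1,\dots,q_n$. Let $E(D)$ be the set of noise vectors $H=(\rho,\nu_1,\dots,\nu_n)\in(\gamma\mathbb Z)^{n+1}$ that produce $a$ on $D$. The probability $f(H)$ of a noise vector is proportional to $2^{-\|H\|}$, where

$$\|H\|=\frac{\eta_1}{\Delta}|\rho|+\frac{\eta_2}{2c\Delta}\sum_{i=1}^n|\nu_i|.$$

Let $v=(\Delta,v_1,\dots,v_n)$, with $v_i=2\Delta$ if $a_i=\top$ and $v_i=0$ otherwise. At most $c$ answers are $\top$, so $\|v\|\le\eta_1+\eta_2$.

Put $\delta_i=q_i(D')-q_i(D)\in[-\Delta,\Delta]$. Replacing $(D,H)$ by $(D',H+v)$ changes the three scores in (1) by

$$\begin{aligned}
(2\Delta,\ \delta_i+\Delta,\ 2\Delta)&\ge0 &&\text{if }a_i=\top,\\
(0,\ \delta_i-\Delta,\ 0)&\le0 &&\text{if }a_i=\bot,
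\end{aligned}$$

where the inequalities hold in every coordinate. No score moves against its answer, so $E(D)+v\subseteq E(D')$ by the majority rule. The triangle inequality gives $f(H)\le2^{\|v\|}f(H+v)$, and therefore

$$\Pr[\mathcal A(D)=a]=\sum_{H\in E(D)}f(H)\le2^{\|v\|}\sum_{H\in E(D)}f(H+v)\le2^{\eta_1+\eta_2}\Pr[\mathcal A(D')=a].$$

Finally, the events $\nu_i\ge w$ are independent, have the same positive probability, and force $a_i=\top$. Hence the output is almost surely finite, even on an infinite stream. Summing over the finite outputs $a\in O$ proves the bound for every event $O$. □

**Caveat:** The width $w$ does not affect the privacy bound, but [7] warns that a small width harms accuracy. The majority rule quantifies this. When $-w\le\nu_i<w$, the two outer votes disagree and the ordinary sparse vector test decides the answer. Otherwise the answer ignores the data. With $B=2^{-\gamma\eta_2/(2c\Delta)}$, the tail formula in Appendix A shows that the second case has probability

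$$\frac{B^{w/\gamma}+B^{w/\gamma+1}}{1+B}=2^{-\eta_2w/(2c\Delta)}.$$

On a stream of at most $n$ queries, Algorithm 1 and unclamped sparse vector run with the same noise thus agree except with probability at most $n\,2^{-\eta_2w/(2c\Delta)}$.

## 4 Discussion

**What has been removed?** Both proofs in [7] use two estimates on the clamp. The comparison lemma [7, Lemma 3.1] shows that the clamped threshold, measured from the query value, does not fall when $(D,\rho)$ becomes $(D',\rho+\Delta)$. A second estimate bounds a difference of clamps by $2\Delta$. One can shorten the proofs of these estimates, but both arguments still depend on them. The majority rule replaces the pair with one identity about a single run.

| | [7, Section 3] | [7, Section 5] | This work |
|---|---|---|---|
| Clamp | comparison lemma and $2\Delta$ bound | comparison lemma and $2\Delta$ bound | median as a majority |
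| Query noise | two product bounds, using reindexed tail series | a shift depending on $\rho$, $D$, $D'$ and the output | a shift depending only on the output |
| Conclusion | reindexed sum over thresholds | alignment template, with an acyclicity check | triangle inequality |

**Why the votes help.** The clamping window is centered at $q_i(D)$, and so is the noisy query. When the noisy query is compared with either endpoint of the window, $q_i(D)$ cancels. The private data survive only in the middle vote, where they already appear in ordinary sparse vector. The fact that thresholding a median gives a majority is folklore, and is the basis of threshold decomposition for median filters [5]. We have not seen it applied to this mechanism.

**Scope.** Deleting the two outer scores from our proof leaves the discrete form of the argument of Zhang and Kifer [10]. We do not claim to simplify that argument for the unclamped mechanism. Our claim concerns the clamped mechanism, whose privacy needs only a two-sentence lemma more. The alignment in [7, Section 5] also proves privacy when gaps are released. That is a separate result, which we do not reprove.

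## 5 Summary

We have shown that Discrete Sparse Vector answers each query by a majority of the ordinary test and two data-independent tests. One translation of the noise, of norm at most $\eta_1+\eta_2$, preserves every majority when the database changes. This gives the full privacy guarantee of [7] without any estimate on clamped values.

## References

[1] Gilles Barthe, Marco Gaboardi, Benjamin Grégoire, Justin Hsu, and Pierre-Yves Strub. 2016. Proving Differential Privacy via Probabilistic Couplings. In *LICS*. arXiv:1601.05047.

[2] Zeyu Ding, Yuxin Wang, Danfeng Zhang, and Daniel Kifer. 2019. Free Gap Information from the Differentially Private Sparse Vector and Noisy Max Mechanisms. arXiv:1904.12773.

[3] Cynthia Dwork, Moni Naor, Omer Reingold, Guy N. Rothblum, and Salil Vadhan. 2009. On the Complexity of Differentially Private Data Release: Efficient Algorithms and Hardness Results. In *STOC*.

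[4] Cynthia Dwork and Aaron Roth. 2014. The Algorithmic Foundations of Differential Privacy. *Foundations and Trends in Theoretical Computer Science* 9, 3–4, 211–407.

[5] J. Patrick Fitch, Edward J. Coyle, and Neal C. Gallagher. 1984. Median Filtering by Threshold Decomposition. *IEEE Transactions on Acoustics, Speech, and Signal Processing* 32, 6.

[6] Christina Ilvento. 2019. Implementing the Exponential Mechanism with Base-2 Differential Privacy. arXiv:1912.04222.

[7] Christina Ilvento. Implementing the Sparse Vector Technique and Variants: Vulnerabilities and Mitigation via Exact Implementation. Working paper.

[8] Yuhan Liu, Sheng Wang, Yixuan Liu, Feifei Li, and Hong Chen. 2024. Unleash the Power of Ellipsis: Accuracy-enhanced Sparse Vector Technique with Exponential Noise. arXiv:2407.20068.

[9] Min Lyu, Dong Su, and Ninghui Li. 2017. Understanding the Sparse Vector Technique for Differential Privacy. *PVLDB* 10, 6, 637–648. arXiv:1603.01699.

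[10] Danfeng Zhang and Daniel Kifer. 2017. LightDP: Towards Automating Differential Privacy Proofs. In *POPL*. arXiv:1607.08228.

## A Additional Proofs

### The finite samplers

The samplers and their correctness are due to Ilvento [7, Algorithm 3 and Proposition A.1]. We verify them here so that Theorem 3.2 depends on no lemma of that paper. As there, the primitive operation is an exact choice from a finite list, with probabilities proportional to given weights.

Let $B=2^{-\lambda\gamma}$, and for an integer $\ell$ put

$$S(\ell)=\begin{cases}B^{\ell}&\text{if }\ell\ge0,\\ 1+B-B^{1-\ell}&\text{if }\ell<0.\end{cases}$$

- $\mathsf{LazyThreshold}(\lambda,\tau)$ chooses $\top$ with weight $S(\tau/\gamma)$ and $\bot$ with weight $1+B-S(\tau/\gamma)$.
- $\mathsf{ClampedDiscLap}(\lambda,L,U)$ chooses "low" with weight $S(1-L/\gamma)$, "high" with weight $S(1+U/\gamma)$, and "middle" with the rest of the total weight $1+B$. It returns $L$ for "low" and $U$ for "high". For "middle" it returns a point $x\in[L,U]\cap\gamma\mathbb Z$ chosen with weight $2^{-\lambda|x|}$.

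**Proposition A.1.** *Both samplers meet the specifications in Section 2.*

*Proof.* Give each integer $k$ the weight $(1-B)B^{|k|}$. For $\ell\ge0$, the weight of $\{k\ge\ell\}$ telescopes to $B^\ell$. By symmetry the total weight is $1+B$, and taking complements shows that $\{k\ge\ell\}$ has weight $S(\ell)$ for $\ell<0$ as well. Thus $\xi\sim\mathsf{DL}(\lambda)$ satisfies

$$\Pr[\xi\ge\ell\gamma]=\Pr[\xi\le-\ell\gamma]=\frac{S(\ell)}{1+B}.$$

This proves the claim for $\mathsf{LazyThreshold}$. It also shows that "low", "high" and "middle" have probabilities $\Pr[\xi<L]$, $\Pr[\xi>U]$ and $\Pr[L\le\xi\le U]$. In each case the returned value has the conditional distribution of $\operatorname{med}(L,\xi,U)$ given the corresponding event. □
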